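# The Exact Sure Screening Boundary for Multiple Response Density Weighted Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

For a multiple response, the Density Weighted Variance (DWV) criterion measures a covariate by the largest eigenvalue of a kernel matrix. We determine, with its exact constant, the smallest value of this criterion that permits sure screening. The kernel has finite rank $D$ and the response has dimension $R$. Known matrices $A$ and $B$ bound the covariance of the kernel features and the conditional second moment of the centered response. For $\log n=o(\log p)$, the boundary is an explicit two-variable minimum built from $\det(I-sA)$ and $\det(I-tB)$. Above it, a randomized rule recovers the active set, with no higher moments and under arbitrary dependence among covariates, provided $(DR+\log p)\log p=o(n^2)$. Below it, every rule fails in the worst case, provided the design has leverage $O(D)$ and $D(D+R+\log p)=o(n)$. When $\log p$ is of smaller order than both effective ranks, the boundary is $\|A\|_F\|B\|_F/n$, which does not depend on $p$. In the Gaussian version of the problem, an explicit ridge correction of DWV attains the boundary. The rule for general distributions is not claimed to be computationally efficient.

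**Keywords:** Model-free variable screening; Density weighted variance; Multiple response; Largest eigenvalue; Minimax boundary

## Introduction

When covariates vastly outnumber observations, most of them must be discarded before a model is fitted. Marginal screening does this by scoring the covariates one at a time. A relevant covariate discarded at this stage is lost, so it matters how weak a signal screening can retain.

Fan and Lv [1] introduced the sure screening property for linear models. Model-free criteria were given by Li et al. [2] for general dependence, by Shao and Zhang [3] for conditional means, and by Cui et al. [4] for classification. Zhou and Chen [5] built the DWV criterion from the statistic of Zheng [6], and used its largest eigenvalue for multiple responses. They observed that the statistic of one inactive continuous covariate has order $n^{-1}h^{-1/2}$ at bandwidth $h$. Their sure screening theorem nevertheless requires signals of order $n^{-\kappa}$ with $\kappa<1/2$, together with exponential moments. They also suggested that treating the responses jointly should help. Screening with many responses remains an active subject; see Park et al. [7].

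This paper finds the weakest DWV signal that any screening method can retain. Under the conditions stated in the abstract, it is

$$V^*=\frac1n\,\min_{s,t}\frac{2\log p-\log\det(I-sA)-s\operatorname{tr}A-\log\det(I-tB)-t\operatorname{tr}B}{st},\tag{1}$$

where $0<s<1/\|A\|$ and $0<t<1/\|B\|$. The spectra of $A$ and $B$ and the ratio $D/R$ are unrestricted. One consequence is that, with many responses, the order $n^{-1}h^{-1/2}$ found in [5] for one covariate is the screening boundary for exponentially many.

The closest earlier results concern spiked random matrices. Baik et al. [8] found the transition of the largest eigenvalue, and Onatski et al. [9] and Perry et al. [10] studied detection below it. Bianchi et al. [11] computed error exponents of the largest eigenvalue test in white Gaussian noise. Miolane [12] computed the mutual information of the rectangular rank-one model for i.i.d. priors. Guionnet and Husson [13] and Husson and McKenna [14] obtained large deviations of the largest eigenvalue from spherical integrals. Gulikers et al. [15] proved impossibility of reconstruction below a Kesten–Stigum threshold in degree-corrected block models. These works treat specified ensembles whose dimensions grow proportionally. Formula (1) is minimax over all signal directions and ranks, for arbitrary $A$ and $B$. To our knowledge it is new even for Gaussian noise. Its proof uses no limiting spectral distribution.

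Section 2 defines the boundary and solves the Gaussian problem. Section 3 gives the model-free screening theorems and applies them to continuous and discrete covariates. The proofs are collected in the Appendix.

## DWV Criterion for Multiple Response Regression

We first write the criterion as an operator norm, then describe the boundary, and finally treat Gaussian noise. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We put $L=\log p$.

### Preliminaries and motivation

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$ with $Y\in\mathbb R^R$. The active set is

$$\mathcal A=\{k:E(Y\mid X_k)\text{ is not almost surely constant}\}.$$

Let $K(x,x')=\phi(x)^T\phi(x')$ be a kernel with features $\phi(x)\in\mathbb R^D$. The statistic of [5] is

$$\hat V_k=\lambda_{\max}\Big\{\frac1{n(n-1)}\sum_{i\ne j}K(x_{k,i},x_{k,j})(y_i-\bar y)(y_j-\bar y)^T\Big\}.\tag{2}$$

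Its population value, for the kernel and bandwidth in use, is

$$V_k=\|M_k\|^2,\qquad M_k=E\big[\phi(X_k)(Y-EY)^T\big].$$

Every inactive covariate has $M_k=0$. The norm $\|M_k\|$ is also known as the constrained covariance [16].

### The boundary

Let $A$ and $B$ be positive definite matrices of orders $D$ and $R$. Define

$$\Lambda_A(s)=-\log\det(I-sA)-s\operatorname{tr}A,\qquad \theta^*=\min_{s,t}\frac{2L+\Lambda_A(s)+\Lambda_B(t)}{st},\tag{3}$$

with $s,t$ as in (1), so that $V^*=\theta^*/n$. Let $r_A=\|A\|_F^2/\|A\|^2$ and $r_B=\|B\|_F^2/\|B\|^2$ be the effective ranks.

**Proposition 1:** The ratio of $\theta^*$ to $\|A\|\|B\|\sqrt{(r_A+2L)(r_B+2L)}$ lies in $[1,6]$. Moreover,

$$\theta^*\sim\|A\|_F\|B\|_F\quad\text{if }L=o(\min(r_A,r_B)),\tag{4}$$

and $\theta^*\sim2L\|A\|\|B\|$ if $\max(r_A,r_B)=o(L)$.

### Ridge DWV criterion in Gaussian noise

The Gaussian counterpart of a sample cross-covariance, multiplied by $\sqrt n$, is

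$$Z=M+A^{1/2}WB^{1/2},\tag{5}$$

where $W$ has independent $N(0,1)$ entries. The counterpart of $n\hat V_k$ is $\lambda_{\max}\{Z^TZ-(\operatorname{tr}A)B\}$. We insert a ridge factor and put

$$\hat V(\theta)=\lambda_{\max}\Big\{Z^T\Big(I+\frac{\operatorname{tr}B}{\theta}A\Big)^{-1}Z-(\operatorname{tr}A)B\Big\}.\tag{6}$$

This correction is an analogue of the Bethe Hessian used in graph clustering [17].

**Theorem 1:** Consider testing $M=0$ in (5), along any sequence with $L\to\infty$ and

$$\log\big(\operatorname{tr}A/\|A\|+\operatorname{tr}B/\|B\|\big)=o(L).$$

For each $\eta\in(0,1)$ there are constants $c,C>0$ such that the following hold for large $L$.

(a) Let $\theta=(1+\eta/4)\theta^*$. The test that rejects when $\hat V(\theta)\ge\theta$ has level at most $e^{-(1+c)L}$. Its type II error is at most $e^{-cL}$ for every $M$ with $\|M\|^2\ge(1+\eta)\theta^*$.

(b) There is a prior on rank-one matrices satisfying

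$$\|M\|^2\ge(1-\eta)\theta^*,\qquad\|A^{-1/2}MB^{-1/2}\|^2\le C(D+R+L),$$

against which every test of level at most $e^{-(1-c)L}$, randomized or not, has average power tending to zero.

The largest eigenvalue matters here. The trace statistic $\|Z\|_F^2$ has null standard deviation $\sqrt2\|A\|_F\|B\|_F$. A rank-one signal at the boundary (4) moves its mean by less than one standard deviation. Just above that boundary, (6) detects the same signal at a level below $1/p$.

## Sure Screening Boundary

### Assumptions and main results

All dimensions, kernels and matrices may depend on $n$.

**(A.1)** For every $k$, $\operatorname{Cov}\{\phi(X_k)\}\preceq A$.

No smoothness of the covariate distribution is required, and the dependence among covariates is arbitrary.

**(A.2)** For every $k$, $E[(Y-EY)(Y-EY)^T\mid X_k]\preceq B$ almost surely.

This allows heteroscedastic, discrete and heavy-tailed responses.

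**(C.1)** $\log n=o(\log p)$ and $(DR+\log p)\log p=o(n^2)$.

The first part says that the dimension is ultra-high. The second allows $DR$ to be much larger than $n$.

**Theorem 2:** Fix $\eta\in(0,1)$ and assume (C.1). There are a constant $c>0$ and a randomized rule $\hat{\mathcal A}$, depending on $A$, $B$ and $\eta$, with the following property for large $n$. For every distribution satisfying (A.1), (A.2) and

$$\min_{k\in\mathcal A}V_k\ge(1+\eta)V^*,$$

we have

$$P(\hat{\mathcal A}=\mathcal A)\ge1-(1+|\mathcal A|)\,p^{-c}.$$

Thus the active set is recovered exactly, with probability tending to one, whenever $|\mathcal A|\le n$. The converse uses one more condition.

**(C.2)** There is a covariate distribution under which $u=\phi(X)-E\phi(X)$ has covariance $A$ and $u^TA^{-1}u\le\kappa_n$ almost surely, where $\kappa_n(D+R+\log p)=o(n)$.

For a covariate with $D+1$ levels of comparable probabilities, coded by $D$ contrasts, the leverage bound $\kappa_n$ is $O(D)$.

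**Theorem 3:** Fix $\eta\in(0,1)$ and assume (C.1) and (C.2). Let $\hat{\mathcal A}$ be any rule that retains at most $d$ covariates, where $\log d=o(\log p)$. Then there are distributions satisfying (A.1) and (A.2), with exactly one active covariate $k$, such that

$$V_k\ge(1-\eta)V^*\qquad\text{and}\qquad P(k\in\hat{\mathcal A})\to0.$$

This includes the customary model size $d=\lfloor n/\log n\rfloor$. Under (C.1) and (C.2), sure screening and exact recovery therefore have the same boundary.

### The boundary for continuous covariates

Take a fixed positive continuous density $f$ on $[0,1]$, and bins of width $h\to0$. Let $K(x,x')=1/h$ when $x$ and $x'$ share a bin, and $K(x,x')=0$ otherwise. Let $A$ be the covariance of the features under $f$, restricted to contrasts. Then $\|A\|_F^2\sim h^{-1}\int f^2$, and both $r_A$ and $\kappa_n$ have order $1/h$.

Suppose that $\log n\ll\log p\ll\min(1/h,r_B)$ and $h^{-1}(h^{-1}+R)=o(n)$. Theorems 2 and 3 and (4) give the exact boundary

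$$V^*\sim\frac{\|B\|_F\,(\int f^2)^{1/2}}{n\sqrt h}.$$

In this range the number of covariates has no first-order cost.

### The boundary for discrete covariates

Let each covariate have $D$ levels with known positive probabilities $\pi$. Let $Y$ be the dummy coding of $R$ classes with known positive probabilities $\varpi$, and let $P^{(k)}$ be the joint probability table. The kernel $1(x=x')$ gives

$$V_k=\|P^{(k)}-\pi\varpi^T\|^2.$$

The kernel $\lambda^{1(x\ne x')}$ used in [5] only multiplies this by $1-\lambda$. The next result does not need (C.2), and so covers tables in which most cells are empty.

**Theorem 4:** Fix $\eta,\delta\in(0,1)$. Assume (C.1), and that $\log p$ is of smaller order than both $|\pi|^2/\max_j\pi_j^2$ and $|\varpi|^2/\max_r\varpi_r^2$. Consider distributions with these margins and with $P^{(k)}_{jr}\le(1+\delta)\pi_j\varpi_r$ for all $k,j,r$.

(a) The conclusion of Theorem 2 holds if $\min_{k\in\mathcal A}V_k\ge(1+\eta)(1+\delta)|\pi||\varpi|/n$.

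(b) The conclusion of Theorem 3 holds within this class, with $|\pi||\varpi|/n$ in place of $V^*$.

The two constants agree as $\delta$ and $\eta$ tend to zero.

## Appendix

By homogeneity we take $\|A\|=\|B\|=1$, except in the proof of Theorem 4. Write

$$a_2=\operatorname{tr}A^2,\quad b_2=\operatorname{tr}B^2,\quad\alpha=a_2+L,\quad\beta=b_2+L,\quad\Gamma=\operatorname{tr}A+\operatorname{tr}B,$$

and abbreviate $\Lambda=\Lambda_A(s)+\Lambda_B(t)$. In all four theorems, $\log\Gamma=o(L)$. Constants $c,C>0$ depend only on the fixed parameters and may change between occurrences. In the lemmas and theorems, $L$ is taken sufficiently large. We write $P_M$ and $E_M$ for probability and expectation in (5).

We use five standard facts about a nondegenerate centered Gaussian vector $G$.

**(F1)** If $\mathcal C$ is open and convex, then $m\mapsto\Phi^{-1}\{P(m+G\in\mathcal C)\}$ is concave (Ehrhard [18]).

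**(F2)** If $\mathcal C$ is symmetric and convex, then $P(m+G\in\mathcal C)\le P(G\in\mathcal C)$ (Anderson [19]).

**(F3)** If $G$ is standard, then $P\{\operatorname{dist}(G,\Omega)\ge u\}\le e^{-u^2/4}/P(G\in\Omega)$ (Maurey [20]).

**(F4)** A polynomial $\xi$ in $G$ of degree at most $l$ satisfies $P(\xi\le E\xi)\ge9^{-l}/4$. Indeed, for centered $\xi$, hypercontractivity [21] gives $E\xi^4\le9^l(E\xi^2)^2$. Hölder's inequality then gives $9^{-l}E\xi^2\le(E|\xi|)^2\le4E\xi^2\,P(\xi\le0)$.

**(F5)** If $\mathcal C$ is a centered ellipsoid and $u\ge1$, then $P(G\notin u\mathcal C)\le P(G\notin\mathcal C)^{(u+1)/2}$ (Lovász and Simonovits [22]).

### Proof of Proposition 1

The expansion $\Lambda_A(s)=\sum_{l\ge2}s^l\operatorname{tr}(A^l)/l$ gives

$$\frac{s^2a_2}2\le\Lambda_A(s)\le\frac{s^2a_2}{2(1-s)}.\tag{7}$$

Since $2L\ge L(s^2+t^2)$, the inequality of arithmetic and geometric means yields

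$$\theta^*\ge\sqrt{(a_2+2L)(b_2+2L)}.\tag{8}$$

For $L'>0$ and $0<\omega<1$, take $s=\omega\sqrt{L'/(a_2+L')}$ and $t=\omega\sqrt{L'/(b_2+L')}$. Then

$$st=\frac{\omega^2L'}{\sqrt{(a_2+L')(b_2+L')}},\qquad\Lambda\le\frac{\omega^2L'}{1-\omega}.\tag{9}$$

The choice $L'=2L$, $\omega=1/2$ gives the factor 6. For (4), choose $\omega\to0$ and $L'=o(\min(a_2,b_2))$ with $L=o(\omega^2L')$. For the last assertion, fix $s=t$ arbitrarily close to 1; then $\Lambda=o(L)$ by (7). ∎

### A random quadratic form

Fix $\zeta\in(0,1/4]$. In Lemmas 1–3 we assume

$$\theta\ge(1+\zeta)\sqrt{\alpha\beta}.\tag{10}$$

Let $\gamma$ be the standard Gaussian measure on pairs $(x,y)\in\mathbb R^D\times\mathbb R^R$. Put

$$a=x^TAx-\operatorname{tr}A,\qquad b=y^TBy-\operatorname{tr}B,\qquad M_{xy}=Axy^TB/\sqrt\theta.$$

The likelihood ratio of $M_{xy}$ against $0$ is

$$\ell_{xy}=\exp\Big\{\frac{x^TZy}{\sqrt\theta}-\frac{(x^TAx)(y^TBy)}{2\theta}\Big\}.$$

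For a set $U$, write $\ell_U=\gamma(U)^{-1}\int_U\ell_{xy}\,d\gamma$.

Define the random measure $d\mu=\ell_{xy}e^{ab/(2\theta)}d\gamma$. The quartic terms cancel, so its Lebesgue density is proportional to $e^{-q/2}$, where

$$q(x,y)=|x|^2+|y|^2+\frac{(\operatorname{tr}B)x^TAx+(\operatorname{tr}A)y^TBy}{\theta}-\frac{2x^TZy}{\sqrt\theta}.$$

Minimizing over $x$ shows that $\hat V(\theta)<\theta$ exactly when $q$ is positive definite. Also,

$$E_M\,\mu(U)=\int_U\exp\Big\{\frac{x^TMy}{\sqrt\theta}+\frac{ab}{2\theta}\Big\}d\gamma.\tag{11}$$

Let

$$S=\big\{|a|\le4\sqrt{a_2},\ |b|\le4\sqrt{b_2},\ |Ax|^2\le(1+\zeta/2)\alpha,\ |By|^2\le(1+\zeta/2)\beta\big\}.$$

Chebyshev's inequality gives $\gamma(S)\ge3/4-o(1)$.

**Lemma 1:** We have $E_0\ell_S^2\le C$. For every $M$ and $u\ge0$,

$$P_M\{\mu(S)\le e^{-u}\}\le Ce^{-cu^2}.$$

*Proof.* We combine a truncated second moment, as in [10], with the convexity argument of Talagrand [23] for lower tails of partition functions.

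We have $E_0\ell_{xy}\ell_{x'y'}=e^\Delta$, where $\Delta=(x^TAx')(y^TBy')/\theta$. Fix $(x',y')\in S$. Under $\gamma$, the variable $\Delta$ equals $w\xi\xi'$ with $\xi,\xi'$ independent standard normal and

$$w=|Ax'||By'|/\theta\le(1+\zeta/2)/(1+\zeta)<1.$$

Since $Ee^{v\xi\xi'}=(1-v^2)^{-1/2}$ for $|v|<1$, it follows that

$$E_0\ell_S^2+E_0\|\nabla_W\ell_S\|_F^2=\gamma(S)^{-2}\iint_{S\times S}(1+\Delta)e^\Delta\,d\gamma\,d\gamma\le C.$$

As $E_0\ell_S=1$, the Paley–Zygmund and Markov inequalities show that

$$\Omega=\{W:\ell_S\ge1/2,\ \|\nabla_W\log\ell_S\|_F\le C\}$$

has $P_0$-probability at least $c$. The function $\log\ell_S$ is convex in $W$, so $\log\ell_S\ge-\log2-C\operatorname{dist}(W,\Omega)$. By (F3), $P_0(\ell_S\le e^{-u})\le Ce^{-cu^2}$.

As a function of $Z$, $\ell_S$ is even and convex. By (F2), the same bound holds under $P_M$. Finally, $|ab|/(2\theta)\le8$ on $S$, so $\mu(S)\ge e^{-8}\ell_S/2$. ∎

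For $s,t\in(0,1)$ and $z\ge1$, put

$$\Psi=\theta st,\qquad\rho=sa+tb,\qquad H_z=\{z<\rho\le z+3\}.$$

From $(sa)(tb)\le\rho^2/4$ and (7),

$$\frac{ab}{2\theta}\le\frac{(z+3)^2}{8\Psi}\ \text{ on }H_z,\qquad|\rho|\le8\sqrt\Lambda\ \text{ on }S.\tag{12}$$

The next lemma is deterministic. It drives both halves of Theorem 1.

**Lemma 2:** For every $Z$ and $z\ge1$ there is a real $\lambda$ such that

$$\int e^{-\lambda\rho}d\mu\le8(z+\Gamma)\int_{H_z}e^{-\lambda\rho}d\mu.$$

If $q$ is not positive definite, then $\lambda>0$.

*Proof.* Let $Q=sx^TAx+ty^TBy$ and $r=z+s\operatorname{tr}A+t\operatorname{tr}B$. Then $H_z=\{r<Q\le r+3\}$ and $1\le r\le z+\Gamma$.

The form $q+2\lambda Q$ is positive definite on an interval $\lambda>\lambda_0$, and $\lambda_0\ge0$ if $q$ is not positive definite. On that interval, normalize $e^{-\lambda\rho}\mu$ to a centered Gaussian probability $\nu_\lambda$. The continuous function $\nu_\lambda(Q\le r)$ tends to 0 as $\lambda\downarrow\lambda_0$ and to 1 as $\lambda\to\infty$. Choose $\lambda$ at which it equals $1/2$.

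Apply (F5) with $u=1+1/r$, for which $u^2r\le r+3$. This gives

$$\nu_\lambda(H_z)\ge\tfrac12\big(1-2^{-1/(2r)}\big)\ge\frac1{8r}.\qquad∎$$

**Lemma 3:** Uniformly over all $M$ with $\|M\|^2=(1+\zeta)\theta$,

$$P_M(q\text{ is not positive definite})\ge e^{-o(L)}.$$

*Proof.* We construct polynomial vectors $x(W),y(W)$ with $Eq(x,y)<0$. They are Gaussian versions of sums over non-backtracking paths.

Let $\partial_{jr}$ denote differentiation in $W_{jr}$. For polynomial vectors $x,y$ define

$$(W\diamond y)_j=\sum_r(W_{jr}y_r-\partial_{jr}y_r),\qquad(W^T\diamond x)_r=\sum_j(W_{jr}x_j-\partial_{jr}x_j).$$

Suppose the entries of $x$ and $y$ lie in the Hermite space of degree $l$. Then these new vectors have entries in the Hermite space of degree $l+1$. Also $\sum_{j,r}E|\partial_{jr}y|^2=lE|y|^2$, and likewise for $x$. Gaussian integration by parts gives

$$E(W\diamond y)_j(W\diamond y)_{j'}=1(j=j')E|y|^2+\sum_{r,r'}E\,\partial_{j'r'}y_r\,\partial_{jr}y_{r'},$$

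$$E(W\diamond y)_j(W^T\diamond x)_{r'}=Ex_jy_{r'}+\sum_{j',r}E\,\partial_{j'r'}y_r\,\partial_{jr}x_{j'}.$$

Contracting with a deterministic matrix $T$ and applying Cauchy–Schwarz, we obtain

$$\big|E(W\diamond y)^TT(W\diamond y)-(\operatorname{tr}T)E|y|^2\big|\le l\|T\|E|y|^2,\tag{13}$$

$$\big|E(W\diamond y)^TT(W^T\diamond x)\big|\le(l+1)\|T\|\sqrt{E|x|^2\,E|y|^2}.\tag{14}$$

The analogue of (13) holds for $W^T\diamond x$.

Let $x_0,y_0$ be unit vectors with $x_0^TMy_0=\|M\|$. Define

$$x_{l+1}=\theta^{-1/2}A^{1/2}(W\diamond B^{1/2}y_l),\qquad y_{l+1}=\theta^{-1/2}B^{1/2}(W^T\diamond A^{1/2}x_l).$$

Put $l_0=\lceil\log\Gamma/\log(1+\zeta)\rceil=o(L)$, $e_l=Ex_l^TAx_l$ and $e_l'=Ey_l^TBy_l$. For $l\le l_0$, (13) gives $e_{l+1}\le\alpha e_l'/\theta$ and $e_{l+1}'\le\beta e_l/\theta$.

By (10), the quantity $e_l/\sqrt\alpha+e_l'/\sqrt\beta$ therefore shrinks by at least the factor $1+\zeta$ at each step. It starts at no more than $2/\sqrt L$. Hence

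$$\frac{e_l+e_l'}\theta\le\frac2L(1+\zeta)^{-l}.\tag{15}$$

Now take $x=\sum_{l\le l_0}x_l$ and $y=\sum_{l\le l_0}y_l$. Different Hermite spaces are orthogonal, so

$$\theta^{-1/2}E\,x^TA^{1/2}WB^{1/2}y=\sum_{l=1}^{l_0}\big(E|x_l|^2+E|y_l|^2\big).$$

Consequently,

$$Eq(x,y)=2-2\sqrt{1+\zeta}-\sum_{l=1}^{l_0}\big(E|x_l|^2+E|y_l|^2\big)+\sum_{l=0}^{l_0}\frac{e_l\operatorname{tr}B+e_l'\operatorname{tr}A}\theta-\frac2{\sqrt\theta}\sum_{l=1}^{l_0}Ex_l^TMy_l.$$

By (13) and (14),

$$E|x_{l+1}|^2\ge\frac{(\operatorname{tr}A-l)e_l'}\theta,\qquad E|y_{l+1}|^2\ge\frac{(\operatorname{tr}B-l)e_l}\theta,\qquad|Ex_{l+1}^TMy_{l+1}|\le\frac{(l+1)\|M\|\sqrt{e_le_l'}}\theta.$$

The trace terms cancel except at $l=l_0$. Thus

$$Eq(x,y)\le2-2\sqrt{1+\zeta}+3\sum_{l<l_0}(l+1)\frac{e_l+e_l'}\theta+\Gamma\,\frac{e_{l_0}+e'_{l_0}}\theta.$$

By (15), the last two terms total at most $C/L$, so $Eq(x,y)<0$. Since $q(x,y)$ is a polynomial in $W$ of degree at most $2l_0+1$, (F4) completes the proof. ∎

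### Proof of Theorem 1(a)

Put $\zeta=\eta/4$. Then $\theta=(1+\zeta)\theta^*$ satisfies (10) by (8).

*Level.* Let $(s,t)$ attain the minimum in (3), so that $\Psi=(1+\zeta)(2L+\Lambda)$. Take $z=2\Psi$. By (12), $\rho\le z$ on $S$. If the test rejects, Lemma 2 holds with $\lambda>0$, and so

$$\mu(S)\le8(z+\Gamma)\mu(H_z).$$

Since $\int e^{\rho/2}d\gamma=e^{\Lambda/2}$, we have $\gamma(H_z)\le e^{-\Psi+\Lambda/2}$. By (11) and (12),

$$E_0\mu(H_z)\le e^{\Psi/2+2}e^{-\Psi+\Lambda/2}\le e^{2-L-\zeta\Psi/3}.$$

Lemma 1 with $u=\zeta\Psi/12$ and Markov's inequality bound the level by

$$Ce^{-c\Psi^2}+8(2\Psi+\Gamma)e^{2-L-\zeta\Psi/4}.$$

As $\Psi\ge2L$ and $\log\Gamma=o(L)$, this is at most $e^{-(1+\zeta/4)L}$.

*Power.* The form $q$ is affine in $Z$, so the acceptance region is open and convex. By (F1), $\varphi(M)=\Phi^{-1}\{P_M(\text{accept})\}$ is concave. The level bound gives $\varphi(0)\ge\sqrt L$.

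Let $\|M\|^2\ge(1+\eta)\theta^*\ge(1+\zeta)^2\theta$. Choose $0<w\le(1+\zeta)^{-1/2}$ with $\|wM\|^2=(1+\zeta)\theta$. Lemma 3 gives $\varphi(wM)\le o(\sqrt L)$. By concavity,

$$w\varphi(M)\le\varphi(wM)-(1-w)\varphi(0)\le-c\sqrt L.$$

Hence $P_M(\text{accept})\le e^{-cL}$. ∎

### Proof of Theorem 1(b)

Put $\zeta=\eta/40$. In each of two cases we choose $\theta$ and a set $U$. The prior is the law of $M_{xy}$ under $\gamma(\cdot\mid U)$, and its likelihood ratio is $\ell_U$. Note that

$$\|M_{xy}\|^2=\frac{|Ax|^2|By|^2}\theta,\qquad\|A^{-1/2}M_{xy}B^{-1/2}\|^2=\frac{(x^TAx)(y^TBy)}\theta.\tag{16}$$

Under (10) we also have $(\operatorname{tr}A)(\operatorname{tr}B)/\theta\le\sqrt{DR}$.

**Case 1: $\theta^*\le(1+\zeta)^2\sqrt{\alpha\beta}$.** By (8), both $L/\alpha$ and $L/\beta$ are at most $5\zeta$. Take $\theta=(1+\zeta)\sqrt{\alpha\beta}$ and

$$U=S\cap\{|Ax|^2\ge(1-6\zeta)\alpha,\ |By|^2\ge(1-6\zeta)\beta\}.$$

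Chebyshev's inequality gives $\gamma(U)\ge1/2$. On $U$, the first quantity in (16) is at least $(1-15\zeta)\theta^*$, and the second is at most $25\sqrt{DR}$.

Since $\ell_U\le2\ell_S$, Lemma 1 gives $E_0\ell_U^2\le C$. By Cauchy–Schwarz, a test whose level tends to zero has average power tending to zero.

**Case 2: $\theta^*>(1+\zeta)^2\sqrt{\alpha\beta}$.** Take $\theta=\theta^*/(1+\zeta)$, which satisfies (10).

*Step 1: choice of $s,t$.* Let $(s,t)$ maximize $\theta st-\Lambda$ on $[0,1)^2$, and call the maximum $2J=\Psi-\Lambda$. Using (9) with $L'=L$ and $\omega=\zeta/4$ gives $J\ge cL$, so the maximizer is interior. Definition (3) gives $2J+\zeta\Psi\le2L$. Together with $2J\le\Psi$, this yields

$$J\le\frac L{1+\zeta},\qquad cL\le\Psi\le\frac{2L}\zeta,\qquad\Lambda\le\Psi.\tag{17}$$

Let $f_j$ be the eigenvalues of $sA$, and put $w_j=f_j/(1-f_j)$. Stationarity in $s$ says that $\sum_jf_jw_j=\Psi$. The same identity holds for $tB$.

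*Step 2: the prior.* Put $\varepsilon=\zeta^2/100$ and $U=U_A\times U_B$, where

$$U_A=\{x:|sa-\Psi|\le\varepsilon\Psi,\ (1-\varepsilon)\Psi\le s^2|Ax|^2\le\Psi\}$$

and $U_B$ is defined in the same way. On $U$ we have

$$\Psi\le\rho\le3\Psi,\qquad(1-\eta)\theta^*\le(1-\varepsilon)^2\theta\le\|M_{xy}\|^2\le\theta.$$

The second quantity in (16) is at most

$$\theta^{-1}(\operatorname{tr}A+2\Psi/s)(\operatorname{tr}B+2\Psi/t)\le\sqrt{DR}+2\Gamma+4\Psi\le C(D+R+L).$$

To bound $\gamma(U)$ from below, use the law $N(0,(I-sA)^{-1})$. Its density relative to the standard Gaussian is $e^{(sa-\Lambda_A(s))/2}$. Under this law, with independent standard normal $\xi_j$,

$$sa-\Psi=\sum_jw_j(\xi_j^2-1),\qquad s^2|Ax|^2-\Psi=\sum_jf_jw_j(\xi_j^2-1).$$

The indices with $w_j>\sqrt\Psi$ have $f_j>1/2$. Their weights $w_j$ therefore sum to at most $2\Psi$, and there are at most $2\sqrt\Psi$ of them. With probability at least $e^{-C\sqrt\Psi}$, all of them have $\xi_j^2\in[1-\varepsilon/4,1]$. They then contribute a number in $[-\varepsilon\Psi/2,0]$ to each sum.

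Over the remaining indices, each sum has variance at most

$$2\sum w_j^2=2\sum f_jw_j(1+w_j)\le2\Psi(1+\sqrt\Psi).$$

By Chebyshev's inequality and (F4), with probability at least $c$ both remaining sums are at most $\varepsilon\Psi/2$ in absolute value and the second is nonpositive.

So $U_A$ has probability at least $e^{-o(\Psi)}$ under the tilted law. The same argument applies to $U_B$, and

$$\gamma(U)\ge\exp\{-(1+\varepsilon)\Psi+\Lambda/2-o(\Psi)\}.$$

Since $ab/(2\theta)\ge(1-\varepsilon)^2\Psi/2$ on $U$, we conclude that

$$\ell_U\le e^{J+3\varepsilon\Psi}\mu(U).\tag{18}$$

*Step 3: bounding $\mu(U)$ under the alternative.* Fix $(x_0,y_0)\in U$, and let $M=M_{x_0y_0}$ and $z=\varepsilon\Psi$. Under $\gamma$ we have $x^TMy/\sqrt\theta=w\xi\xi'$, where $0\le w\le1$ and

$$\xi=x^TAx_0/|Ax_0|,\qquad\xi'=y^TBy_0/|By_0|$$

are independent standard normal variables.

On $H_z$, both $x^TAx$ and $x_0^TAx_0$ are at most $(3\Psi+\Gamma)/s$, while $|Ax_0|\ge1/s$. Thus $|\xi|\le3\Psi+\Gamma$ on $H_z$. Using (11) and (12) and integrating out $\xi'$,

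$$E_M\mu(H_z)\le e^{(z+3)^2/(8\Psi)}E\big[e^{\xi^2/2}1(|\xi|\le3\Psi+\Gamma)\big]\le(3\Psi+\Gamma)e^{(z+3)^2/(8\Psi)}.$$

By Markov's inequality, Lemma 1 and (17), the following hold with $P_M$-probability tending to one, uniformly in $(x_0,y_0)$:

$$8(z+\Gamma)\mu(H_z)\le e^{\varepsilon^2\Psi/4},\qquad\mu(S)\ge e^{-\varepsilon^2\Psi/4}.$$

On this event, take $\lambda$ from Lemma 2. If $\lambda\le0$, then $\mu(U)\le e^{\varepsilon^2\Psi/4}$, because $\rho\ge z+3$ on $U$. If $\lambda>0$, we use $\rho\le z/2$ on $S$ and $\rho\le3\Psi$ on $U$ to get

$$\max\big\{e^{-\lambda z/2}\mu(S),\ e^{-3\lambda\Psi}\mu(U)\big\}\le\int e^{-\lambda\rho}d\mu\le e^{-\lambda z+\varepsilon^2\Psi/4}.$$

The first term forces $\lambda\le\varepsilon$. The second then gives $\mu(U)\le e^{4\varepsilon\Psi}$.

*Step 4: conclusion.* By (17) and (18), with probability tending to one under the mixture,

$$\log\ell_U\le J+7\varepsilon\Psi\le(1-\zeta/2)L.$$

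A test of level at most $e^{-(1-\zeta/4)L}$ therefore has average power at most $e^{-\zeta L/4}+o(1)$. ∎

### Proof of Theorem 2

We replace a Gaussian test by a sum of U-statistics. The device is the contraction property of second quantization [21], applied in the Poisson Fock space [24]. A related comparison for polynomials appears in Kunisky [25]. We claim no novelty for this tool and include its short proof.

**Lemma 4:** Let $\Xi_1,\Xi_2,\dots$ be i.i.d. vectors with mean $\vartheta$ and $E\Xi\Xi^T\preceq\Sigma$, where $\Sigma$ is positive definite. Let $N\sim\text{Poisson}(\nu)$ be independent of them. For $G\sim N(\vartheta,\Sigma/\nu)$ and an indicator function $F$, put $f(\vartheta)=E_\vartheta F(G)$ and

$$\tilde F=\Big[\prod_{i\le N}\big(1+\nu^{-1}\Xi_i^T\nabla\big)f\Big](0).$$

Then $P(\tilde F\ge1/2)\le4f(\vartheta)$ and $P(\tilde F<1/2)\le4\{1-f(\vartheta)\}$.

*Proof.* The map $F\mapsto\tilde F$ is linear and preserves constants. It therefore suffices to show that $E\tilde F^2\le EF(G)^2$ for square integrable $F$.

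For $F_u(g)=\exp\{u^Tg-u^T\Sigma u/(2\nu)\}$ we get $\tilde F_u=\prod_{i\le N}(1+u^T\Xi_i/\nu)$. With $\Sigma_0=E\Xi\Xi^T$,

$$EF_uF_v-E\tilde F_u\tilde F_v=e^{(u+v)^T\vartheta}\,e^{u^T\Sigma_0v/\nu}\big(e^{u^T(\Sigma-\Sigma_0)v/\nu}-1\big).$$

This kernel in $(u,v)$ is positive semidefinite by the Schur product theorem. The inequality thus holds on the span of the $F_u$, which is dense in $L^2(N(\vartheta,\Sigma/\nu))$. Each derivative of $f$ at 0 is a continuous linear functional of $F$ on this space. Fatou's lemma extends the inequality to all $F$. ∎

Fix $k$, and write $u=\phi(X_k)-E\phi(X_k)$ and $w=Y-EY$. For a $D\times R$ matrix $T$, let

$$\|T\|_*^2=\operatorname{tr}(T^TATB)=\operatorname{Var}\langle T,A^{1/2}WB^{1/2}\rangle.$$

By (A.1) and (A.2), $E(u_i^TTw_j)^2\le\|T\|_*^2$, whether or not $i=j$. In particular, $\varrho=\|A^{-1/2}M_kB^{-1/2}\|_F\le1$.

Split the sample into blocks of size $m\ge2$. The sample cross-covariance of one block is

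$$\Xi=\frac1m\sum_iu_iw_i^T-\frac1{m(m-1)}\sum_{i\ne j}u_iw_j^T.$$

It can be computed without knowing the means, and $E\Xi=M_k$. The two sums are uncorrelated. In the second, terms with different unordered index pairs are uncorrelated. Hence

$$E\langle T,\Xi\rangle^2\le\Big\{\frac{m+1}{m(m-1)}+\varrho^2\Big\}\|T\|_*^2.\tag{19}$$

We apply Lemma 4 to two Gaussian tests, and retain $k$ if either resulting statistic is at least $1/2$. If $N$ exceeds the number of blocks, that test accepts. For the choices below, this has probability at most $e^{-cn}\le p^{-2}$.

*First test.* Let

$$\sigma^2=\frac{m+1}{m(m-1)}+\frac1{m^2},\qquad\nu=\Big(1-\frac1m\Big)\frac nm,\qquad n'=\frac\nu{\sigma^2}.$$

Fix $m$ so large that $(1+\eta)n'\ge(1+\eta/2)n$. If $\varrho\le1/m$, then by (19) Lemma 4 applies with the covariance form $\sigma^2\|T\|_*^2$. The matrix $\sqrt{n'}G$ follows (5) with $M=\sqrt{n'}M_k$.

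Use the test of Theorem 1(a), with $\eta/2$ in place of $\eta$. An inactive covariate is retained with probability at most $4p^{-1-c}$. An active covariate with $\varrho\le1/m$ is missed with probability at most $4p^{-c}+p^{-2}$.

*Second test.* Use blocks of size 2, $\nu=n/4$, and the covariance form $\frac52\|T\|_*^2$. This is valid for every $\varrho\le1$. The statistic $(n/10)\|A^{-1/2}GB^{-1/2}\|_F^2$ is chi-square with $DR$ degrees of freedom and noncentrality $\Delta=n\varrho^2/10$.

By Birgé [26, Lemma 8.1], it exceeds $DR+\Delta+2\sqrt{(DR+2\Delta)z}+2z$ with probability at most $e^{-z}$. It falls below $DR+\Delta-2\sqrt{(DR+2\Delta)z}$ with probability at most $e^{-z}$.

Reject above $DR+2\sqrt{2DRL}+4L$. The Gaussian level is at most $p^{-2}$. If $\varrho>1/m$, then $\Delta\ge cn$, and by (C.1) the Gaussian type II error is also at most $p^{-2}$. Lemma 4 multiplies these bounds by 4.

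A union bound over $k$, with a smaller constant $c$, proves the theorem. ∎

### Proof of Theorem 3

Fix $\varepsilon>0$ so small that $n'=n(1+\varepsilon)/(1-\varepsilon)$ satisfies $(1-\eta/2)/n'\ge(1-\eta)/n$. Take the prior of Theorem 1(b), with $\eta/2$ in place of $\eta$.

Let the covariates be independent with the distribution in (C.2), and let $u_k$ be the centered features of $X_k$. Under $P_{k,M}$, set

$$Y=g(X_k)+\sqrt{1-\varepsilon}\,B^{1/2}e,\qquad g(X_k)=M^TA^{-1}u_k/\sqrt{n'},$$

where $e$ is an independent standard Gaussian vector. For $M$ drawn from the prior, only $k$ is active, and $V_k=\|M\|^2/n'\ge(1-\eta)V^*$. Moreover,

$$g^TB^{-1}g\le C\kappa_n(D+R+L)/n'\le\varepsilon.$$

Thus $gg^T\preceq\varepsilon B$, and (A.2) holds for every covariate.

The law $P_{k,0}$ does not depend on $k$. So some $k$ has $P_{k,0}(k\in\hat{\mathcal A})\le d/p$. Fix this $k$.

Let $\mathbf U$ be the $n\times D$ matrix with rows $u_{k,i}^TA^{-1/2}$. The matrix Chernoff inequality [27] gives

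$$P\{\|\mathbf U\|^2>(1+\varepsilon)n\}\le De^{-\varepsilon^2n/(3\kappa_n)}\to0.$$

Given $Z$ from (5), define a randomized test as follows. Simulate all covariates, and accept if $\|\mathbf U\|^2>(1+\varepsilon)n$. Otherwise form $\mathbf UA^{-1/2}Z/\sqrt{n'}$. Given the covariates, its rows have means $g(x_{k,i})^T$, and its covariance is

$$(\mathbf U\mathbf U^T/n')\otimes B\preceq(1-\varepsilon)I\otimes B.$$

Adding independent Gaussian noise therefore produces responses with exactly their conditional law under $P_{k,M}$. Run the screening rule on these data and reject if $k\in\hat{\mathcal A}$.

This test has level at most $d/p=e^{-(1-o(1))L}$ and power at least $P_{k,M}(k\in\hat{\mathcal A})-o(1)$. By Theorem 1(b), the prior average of $P_{k,M}(k\in\hat{\mathcal A})$ tends to zero. ∎

### Proof of Theorem 4

(a) Assumption (A.1) holds with $A=\operatorname{diag}(\pi)$. For every $v\in\mathbb R^R$,

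$$E\big[\{v^T(Y-\varpi)\}^2\mid X_k\big]\le(1+\delta)\sum_r\varpi_r(v_r-\varpi^Tv)^2\le(1+\delta)\sum_r\varpi_rv_r^2.$$

So (A.2) holds with $B=(1+\delta)\operatorname{diag}(\varpi)$. Apply (4) and Theorem 2, with $\eta/2$ in place of $\eta$.

(b) We use the second moment method, as for block models [15]. Fix a small $\varepsilon>0$. Let $\sigma,\sigma'$ be independent uniform sign vectors, conditioned on $|\pi^T\sigma|\le\varepsilon$ and $|\varpi^T\sigma'|\le\varepsilon$. This event has probability tending to one, because $|\pi|\le\max_j\pi_j/|\pi|\to0$, and likewise for $\varpi$.

Put $u_j=\sigma_j-\pi^T\sigma$ and $v_r=\sigma_r'-\varpi^T\sigma'$. Give $(X_k,Y)$ the table

$$P^{(k)}_{jr}=\pi_j\varpi_r(1+\tau u_jv_r),\qquad\tau^2=\frac{1-\eta/2}{n|\pi||\varpi|}\le\frac{\sqrt{DR}}n\to0,$$

and let the other covariates be independent. This distribution belongs to the class. For small $\varepsilon$,

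$$V_k\ge(1-\varepsilon)^4\tau^2|\pi|^2|\varpi|^2\ge(1-\eta)|\pi||\varpi|/n.$$

Take two draws $(u,v)$ and $(\tilde u,\tilde v)$. Under complete independence, the product of their likelihood ratios has expectation

$$(1+\tau^2\xi\xi')^n\le e^{n\tau^2\xi\xi'},\qquad\xi=\sum_j\pi_j\sigma_j\tilde u_j,\quad\xi'=\sum_r\varpi_r\sigma_r'\tilde v_r.$$

Fix the second draw and remove the conditioning on the first, at the cost of a factor $1+o(1)$. Then $\xi$ and $\xi'$ are independent and sub-Gaussian, with variance proxies $(1+\varepsilon)^2|\pi|^2$ and $(1+\varepsilon)^2|\varpi|^2$. For small $\varepsilon$,

$$Ee^{n\tau^2\xi\xi'}\le\{1-(1+\varepsilon)^4(1-\eta/2)^2\}^{-1/2}\le C.$$

Some $k$ is retained with probability at most $d/p$ under complete independence. By Cauchy–Schwarz, it is retained with probability at most $C\sqrt{d/p}\to0$ under the corresponding mixture. ∎
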